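# SELECTING GOOD NORMAL REGRESSION MODELS: A SHORT PROOF OF THE EMPIRICAL BAYES RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Liang (1994) studied an empirical Bayes rule for selecting, from $k$ normal populations, those that are at least as good as a control. The loss is linear, and the means have independent nondegenerate normal priors centered on a linear regression. They showed that the regret risk is $O(k^{-1})$ if the regressors are bounded, their normalized Gram matrix has a positive definite limit, and the prior means stay away from the control. This paper gives a short, self-contained proof for the same rule. One interchange of integrals bounds the regret risk by two mean squared errors, so no tail probabilities are needed. The proof yields an explicit bound for finite $k$ and does not use the condition on the prior means.

AMS Subject Classification: Primary 62F07; Secondary 62C12.

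Key words and phrases: Empirical Bayes, linear loss, normal regression model, plug-in rule, regret risk, selection with respect to a control.

## 1. Introduction

Let $\pi_i=N(\theta_i,\sigma^2)$, $i=1,\dots,k$, be independent populations whose means and common variance $\sigma^2>0$ are unknown. A control value $\theta_0$ is given, and the task is to pick out the good populations, namely those with $\theta_i\ge\theta_0$. Problems of this kind go back to Paulson (1952) and Gupta and Sobel (1958). Gupta and Liang (1994) proposed a parametric empirical Bayes rule and proved that its regret risk is $O(k^{-1})$. Their proof, the only one known to us, splits the regret integral into several regions and treats them by normal and chi-square tail bounds, with the help of eight lemmas. Our purpose is to prove their theorem from second moments.

We start from a familiar observation: a plug-in rule can disagree with the Bayes rule only when the cost of disagreement is at most the estimation error. Audibert and Tsybakov (2007) use this to obtain fast rates in classification. Coey and Hung (2022) use a related argument to obtain regret of order $k^{-1}$, in probability, for selecting a fixed fraction of the populations when the variances are known. Lemmas 3.1 and 5.1 of Audibert and Tsybakov require control of the estimation error uniformly in the observation, whereas here that error grows linearly with the observation. We deal with the growth by writing the normal density as a mixture of uniform densities, a classical representation due to Khintchine (1938). No result of these papers is assumed below.

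The model and the rule are those of Gupta and Liang (1994). The mean $\theta_i$ is the value of a random variable $\Theta_i\sim N(x_i'\beta,\tau^2)$, where $x_i\in\mathbb R^p$ is known, while $\beta\in\mathbb R^p$ and $\tau^2>0$ are unknown. Given $\Theta_i=\theta_i$, the observations $Y_{i1},\dots,Y_{im}$, $m\ge2$, are independent $N(\theta_i,\sigma^2)$. The $k$ vectors $(\Theta_i,Y_{i1},\dots,Y_{im})$ are independent. The quantities $m,p,\beta,\sigma^2,\tau^2,\theta_0$ do not vary with $k$. Write $Y$ for all the observations, and put

$$\bar Y_i=\frac1m\sum_{j=1}^mY_{ij},\qquad v^2=\frac{\sigma^2}{m}+\tau^2,\qquad \alpha=\frac{\sigma^2}{mv^2}.$$

The $\bar Y_i$ are marginally independent $N(x_i'\beta,v^2)$, and the posterior mean of $\Theta_i$ is

$$\psi_i=E[\Theta_i\mid Y]=(1-\alpha)\bar Y_i+\alpha x_i'\beta. \tag{1.1}$$

Let $a_i=1$ if $\pi_i$ is selected and $a_i=0$ otherwise. A wrong decision about $\pi_i$ costs $|\theta_i-\theta_0|$, and the loss is the average cost:

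$$L(\theta,a)=\frac1k\sum_{i=1}^k\big[a_i(\theta_0-\theta_i)+(\theta_i-\theta_0)^+\big]. \tag{1.2}$$

A rule $d=(d_1,\dots,d_k)$ that selects $\pi_i$ with probability $d_i(Y)$ therefore has Bayes risk

$$R(d)=\frac1k\sum_{i=1}^kR_i(d_i),\qquad R_i(d_i)=E[d_i(Y)(\theta_0-\psi_i)]+E(\Theta_i-\theta_0)^+. \tag{1.3}$$

With $I$ denoting an indicator, this risk is minimized by the Bayes selection rule $d_G$ with components

$$d_{Gi}=I\{\psi_i\ge\theta_0\}. \tag{1.4}$$

## 2. Empirical Bayes Selection Rule

Let $X=(x_1,\dots,x_k)$ be the $p\times k$ matrix of regressors. Deleting its $i$th column gives $X(i)$, and deleting the $i$th entry of $(\bar Y_1,\dots,\bar Y_k)'$ gives $\bar Y(i)$. Suppose that $k\ge p+2$ and that every $X(i)$ has rank $p$. Define

$$\hat\beta(i)=\big(X(i)X(i)'\big)^{-1}X(i)\bar Y(i),$$

$$V_i=\|\bar Y(i)-X(i)'\hat\beta(i)\|^2,\qquad W=\sum_{j=1}^k\sum_{\ell=1}^m(Y_{j\ell}-\bar Y_j)^2.$$

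Gupta and Liang estimate $\alpha$ and $\psi_i$ by

$$\hat\alpha(i)=\min\left\{\frac{W/[mk(m-1)]}{V_i/(k-1-p)},\,1\right\},\qquad \hat\psi_i=(1-\hat\alpha(i))\bar Y_i+\hat\alpha(i)\,x_i'\hat\beta(i). \tag{2.1}$$

Their empirical Bayes selection rule $d^*$ has components

$$d_i^*=I\{\hat\psi_i\ge\theta_0\}. \tag{2.2}$$

By standard normal linear model theory,

$$\frac W{\sigma^2}\sim\chi^2(k(m-1)),\qquad \frac{V_i}{v^2}\sim\chi^2(k-1-p),\qquad x_i'(\hat\beta(i)-\beta)\sim N(0,b_iv^2), \tag{2.3}$$

where $b_i=x_i'(X(i)X(i)')^{-1}x_i$. Moreover, $W$ is independent of $(\bar Y_1,\dots,\bar Y_k)$. The pair $(\hat\alpha(i),\hat\beta(i))$ is a function of $(W,\bar Y(i))$, and so it is independent of $\bar Y_i$.

## 3. Asymptotic Optimality

The regret risk of a rule $d$ is $D(d)=R(d)-R(d_G)$. It is the average of the $k$ nonnegative terms $D_i(d_i)=R_i(d_i)-R_i(d_{Gi})$.

**Definition 3.1.** Given positive numbers $\varepsilon_k\to0$, we call $d$ *asymptotically optimal of order* $\{\varepsilon_k\}$ when $D(d)=O(\varepsilon_k)$.

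The rate for $d^*$ will be obtained under the following assumption on the regressors.

**Condition C.** (1) There is a constant $M$, not depending on $k$, with $\|x_i\|^2\le M$ for all $i$. (2) As $k\to\infty$, $k^{-1}XX'$ tends to a positive definite matrix $A$.

Gupta and Liang assume in addition that $|\theta_0-x_i'\beta|\ge c$ for all $i$ and some fixed $c>0$. We do not assume this.

Fix $i$, and put

$$Z=\frac{\bar Y_i-x_i'\beta}{v},\qquad s=(1-\alpha)v=\frac{\tau^2}{v}>0,\qquad \delta=x_i'\beta-\theta_0.$$

Then $Z$ has the standard normal density $\phi$. From (1.1) and (2.1),

$$\psi_i-\theta_0=sZ+\delta,\qquad \hat\psi_i-\psi_i=(\alpha-\hat\alpha(i))\,vZ+\hat\alpha(i)\,x_i'(\hat\beta(i)-\beta).$$

Since $0\le\hat\alpha(i)\le1$, we have $|\hat\psi_i-\psi_i|\le\Delta(|Z|)$, where

$$\Delta(r)=v\,|\hat\alpha(i)-\alpha|\,r+|x_i'(\hat\beta(i)-\beta)|,\qquad r\ge0.$$

The random function $\Delta$ is nondecreasing and independent of $Z$.

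If $d_i^*\ne d_{Gi}$, then $\theta_0$ lies between $\psi_i$ and $\hat\psi_i$, so that $|\psi_i-\theta_0|\le\Delta(|Z|)$. Hence, by (1.3) and (1.4),

$$D_i(d_i^*)=E\big[|\psi_i-\theta_0|\,I\{d_i^*\ne d_{Gi}\}\big]\le E\big[|sZ+\delta|\,I\{|sZ+\delta|\le\Delta(|Z|)\}\big]. \tag{3.1}$$

By independence, we may integrate over $Z$ with $\Delta$ held fixed. Substitute $\phi(z)=\int_{|z|}^\infty r\phi(r)\,dr$ and interchange the integrals, all integrands being nonnegative:

$$
\begin{aligned}
D_i(d_i^*)&\le E\int_0^\infty r\phi(r)\int_{-r}^{r}|sz+\delta|\,I\{|sz+\delta|\le\Delta(|z|)\}\,dz\,dr\\
&\le E\int_0^\infty r\phi(r)\,\frac1s\int_{-\Delta(r)}^{\Delta(r)}|t|\,dt\,dr\\
&=\frac1s\int_0^\infty E[\Delta(r)^2]\,r\phi(r)\,dr.
\end{aligned}
\tag{3.2}
$$

The second line uses $\Delta(|z|)\le\Delta(r)$ for $|z|\le r$ and the substitution $t=sz+\delta$. This step eliminates $\delta$, which is why no assumption on $x_i'\beta-\theta_0$ is needed.

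By $(a+b)^2\le2a^2+2b^2$, Lemma A.1 and (2.3),

$$E[\Delta(r)^2]\le2v^2\left(\frac{8r^2}{k-1-p}+b_i\right). \tag{3.3}$$

Since $\int_0^\infty r\phi(r)\,dr=1/\sqrt{2\pi}$ and $\int_0^\infty r^3\phi(r)\,dr=2/\sqrt{2\pi}$, it follows that

$$D_i(d_i^*)\le\sqrt{\frac2\pi}\,\frac{v^3}{\tau^2}\left(\frac{16}{k-1-p}+b_i\right). \tag{3.4}$$

Under Condition C, Lemma A.2 shows that the rank assumption holds for large $k$ and that $\max_ib_i=O(k^{-1})$. Averaging (3.4) over $i$ thus proves the following theorem. Its part (b) contains Theorem 3.1 of Gupta and Liang (1994).

**Theorem 3.1.** *Assume the model of Section 1, with $m\ge2$, $\sigma^2>0$ and $\tau^2>0$.*

*(a) If $k\ge p+2$ and every $X(i)$ has rank $p$, then for all $\beta$ and $\theta_0$,*

$$D(d^*)\le\sqrt{\frac2\pi}\,\frac{v^3}{\tau^2}\left(\frac{16}{k-1-p}+\frac1k\sum_{i=1}^kb_i\right).$$

*(b) Under Condition C, the rule $d^*$ is asymptotically optimal of order $\{k^{-1}\}$. The bound $D(d^*)=O(k^{-1})$ holds uniformly in $\beta$ and $\theta_0$.*

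**Remark 3.1.** The assumption $\tau^2>0$ is implicit in the work of Gupta and Liang, who divide by $1-\alpha$. Under Condition C and their additional assumption $|\delta|\ge c$, the rate also holds for $\tau^2=0$. In that case $s=0$, and (3.1) and (3.3) give directly

$$D_i(d_i^*)\le\frac1c\,E[\Delta(|Z|)^2]\le\frac{2v^2}{c}\left(\frac8{k-1-p}+b_i\right).$$

## 4. Appendices

It remains to prove the two elementary estimates used in Section 3.

**Lemma A.1.** *If $k\ge p+2$ and $X(i)$ has rank $p$, then*

$$E(\hat\alpha(i)-\alpha)^2\le\frac8{k-1-p}.$$

**Proof:** Put $S=W/[\sigma^2k(m-1)]$ and $T=V_i/[v^2(k-1-p)]$, so that $\hat\alpha(i)=\min(\alpha S/T,1)$. If $\alpha S\le T$, then $\hat\alpha(i)T=\alpha S$, and so

$$\hat\alpha(i)-\alpha=\alpha(S-1)+\hat\alpha(i)(1-T).$$

If $\alpha S>T$, then

$$0\le\hat\alpha(i)-\alpha=1-\alpha\le\alpha(S-1)+(1-T).$$

In both cases $|\hat\alpha(i)-\alpha|\le|S-1|+|T-1|$. A $\chi^2(n)$ variable divided by $n$ has mean $1$ and variance $2/n$. Hence, by (2.3),

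$$E(\hat\alpha(i)-\alpha)^2\le2\operatorname{Var}S+2\operatorname{Var}T=\frac4{k(m-1)}+\frac4{k-1-p}\le\frac8{k-1-p}.\qquad\square$$

Note: Bounding the error of a truncated ratio by the errors of its numerator and denominator is a standard empirical Bayes device; see, for example, Singh (1979).

**Lemma A.2.** *Assume Condition C, and let $\lambda>0$ be the smallest eigenvalue of $A$. For all sufficiently large $k$ and all $i\le k$, the matrix $X(i)$ has rank $p$ and $b_i\le2M/(\lambda k)$.*

**Proof:** Since $X(i)X(i)'=XX'-x_ix_i'$, its smallest eigenvalue is at least $\lambda_{\min}(XX')-M$. This lower bound does not depend on $i$, and by C(2) it exceeds $\lambda k/2$ for large $k$. For such $k$, the rank is $p$ and $b_i\le2\|x_i\|^2/(\lambda k)\le2M/(\lambda k)$. $\square$

Note: The estimate $b_i=O(k^{-1})$ also appears as Lemma A.5 of Gupta and Liang (1994).

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608–633.

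Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Gupta, S. S. and Liang, T. (1994). Selecting good normal regression models: an empirical Bayes approach. Technical Report #94-18C, Department of Statistics, Purdue University.

Gupta, S. S. and Sobel, M. (1958). On selecting a subset which contains all populations better than a standard. *Ann. Math. Statist.* **29**, 235–244.

Khintchine, A. Ya. (1938). On unimodal distributions (in Russian). *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.* **2**, 1–7.

Paulson, E. (1952). On the comparison of several experimental categories with a control. *Ann. Math. Statist.* **23**, 239–246.

Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7**, 890–902.
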